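\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Exchangeable Theories Cannot Be Tested without Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every prequential test that accepts exchangeable processes can be manipulated by a false forecaster who does not fix his prior in advance, even though on every realization his forecasts are exactly those of an exchangeable theory. For group-invariant theories that are disclosed gradually, a non-manipulable test exists if and only if the group does not have Kazhdan's property (T).
\end{abstract}

\maketitle

\section{Introduction}

Bob says that he knows the law of a stochastic process, and Alice would like to find out whether he does. Each period he gives her probabilities for the next outcome. Her test is \emph{prequential} if its verdict depends only on these forecasts and on the outcomes. A line of work that starts with Foster and Vohra (1998) shows that such tests are of little use to her. If a test is likely to pass every correct theory, then a Bob who knows nothing can randomize so that he is likely to pass too (Sandroni (2003), Olszewski and Sandroni (2008), Shmaya (2008)).

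Sandroni and Shmaya (2014) found a way out. Suppose the data are known to be exchangeable coin tosses, so that a theory is a prior on the bias of the coin. The forecasts along one infinite realization reveal all the moments of this prior, and the outcomes reveal the bias. Comparing the two gives a prequential test that passes the informed expert and cannot be manipulated.

Their theorem makes an assumption about Bob as well as about the data: he draws an exchangeable theory before the first toss and follows it forever. Alice cannot monitor this. She can check that the forecasts she has heard come from some exchangeable theory, but not that Bob would have used the same theory on other data. She could make him deposit the theory in advance. But then she could run the non-prequential test of Olszewski and Sandroni (2009b), and she would have no need for exchangeability. So we ask: can exchangeable theories be tested if Bob is held only to what Alice can verify?

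We show that they cannot. For any finite set of outcomes and any prequential test that accepts exchangeable processes, an uninformed Bob can come arbitrarily close to the passing probability promised to the informed expert, whichever exchangeable process generates the data. Moreover, on every realization his whole sequence of forecasts is exactly that of an exchangeable theory. Alice recovers a legitimate prior, and this prior is likely to pass her test. She cannot see that it was made up along the way.

We then ask which assumptions on the data do protect her from such an expert. To this end we let Bob disclose his whole theory in installments, and we let Alice test all of it. The answer depends on the ergodic theories, which play the role of the i.i.d.\ processes. If they form a closed set, Bob can manipulate every test, however far ahead of the data he must announce. If they form a dense set, there is a test that he cannot manipulate, however far behind the data he may lag. For binary random fields that are invariant under a countably infinite group one of these two cases always holds, and the first holds exactly when the group has property (T).

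The ideas are as follows. The test of Sandroni and Shmaya looks for a bias that is very close, but not equal, to one of countably many reference points, closer than Bob's prior makes plausible. Finitely many moments need not distinguish an atom at a reference point from mass spread tightly around it. So Bob can leave this choice open until the data show him what he needs. To handle every test, we let Bob play a game in which he describes a lottery over theories digit by digit, while Nature describes the truth at a much slower pace. Borel determinacy and a fixed point argument show that Bob wins. He then replaces Nature's moves by randomly rounded estimates, which with high probability carry no trace of the sampling noise.

When the ergodic theories are dense, Alice catches Bob by the timing of his revisions. She waits for a certain event, and objects if it comes later than Bob's theory makes plausible. To avoid this he must give substantial probability to some date after the event, and that date stays on record. Under a suitable process the event could equally well have come at any of many widely separated time scales, yet Bob's date falls on the scale that was realized. A theory written in advance is rarely so lucky.

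\section{Setup}\label{setup}

Let $S$ be a finite set of \emph{outcomes} and $\Omega=S^{\mathbb N}$ the set of \emph{realizations}. We write $x|_n$ for the first $n$ coordinates of $x$, and $N(\sigma)$ for the cylinder of sequences that begin with the finite word $\sigma$. For a signed measure $\nu$, we write $\nu|_n$ for its marginal on the first $n$ coordinates. The set $\Delta(\Omega)$ of probability measures carries the weak$^*$ topology, given by the metric
\[
d(\mu,\nu)=\sum_{j\ge1}2^{-j}\,|\mu(N_j)-\nu(N_j)|,
\]
where $N_1,N_2,\dots$ lists the cylinders. We use the same notation for other countable products of finite sets.

A \emph{theory} is an element of $\Delta(\Omega)$, and a \emph{paradigm} is a nonempty Borel set of theories. A theory is \emph{exchangeable} if it is invariant under permutations of finitely many periods. The \emph{forecast} of $\nu$ over $x=(s_0,s_1,\dots)$ at period $n$ is
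\[
p_n[s]=\nu(N(s_0,\dots,s_{n-1},s))\big/\nu(N(s_0,\dots,s_{n-1})),\qquad s\in S,
\]
provided the denominator is positive. A \emph{prequential test} is a Borel function of $(p_0,s_0,p_1,s_1,\dots)$ with values $1$ (pass) and $0$ (fail). The \emph{acceptance set} $A_\nu$ consists of the realizations over which all forecasts of $\nu$ are defined and the test returns $1$. The test \emph{accepts $\Gamma$ with probability $1-\epsilon$} if $\nu(A_\nu)\ge1-\epsilon$ for all $\nu\in\Gamma$.

If Bob draws his theory from a distribution $\zeta$ and the data follow $\mu$, he passes with probability
\[
\Pi(\zeta,\mu)=\zeta\otimes\mu\,(\{(\nu,x):x\in A_\nu\}).
\]
Every rule for producing forecasts from past outcomes defines a theory. So an arbitrary forecasting strategy is a distribution $\zeta$ over $\Delta(\Omega)$. We say that Bob is \emph{committed} to $\Gamma$ if $\zeta(\Gamma)=1$. For the exchangeable paradigm, what Alice can enforce is the following weaker condition.

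\begin{definition}
A theory $\nu$ is \emph{pathwise exchangeable} if, for every realization $x$, the forecasts of $\nu$ over $x$ are all defined and equal the forecasts over $x$ of some exchangeable theory.
\end{definition}

For two outcomes, the first $n+1$ forecasts of an exchangeable theory $\nu$ determine the first $n+1$ moments of the prior, and hence $\nu|_{n+1}$ (see the proof of Lemma 1 in Sandroni and Shmaya (2014)). Bob is thus disclosing a theory in installments. We now describe this kind of disclosure for a general compact paradigm $\Gamma$.

A \emph{report} is a real function on finite words. We identify a theory $\nu$ with the report $\sigma\mapsto\nu(N(\sigma))$. A \emph{test of reports} is a Borel function $T:\Gamma\times\Omega\to\{0,1\}$, extended by $0$ to reports outside $\Gamma$. It \emph{accepts $\Gamma$ with probability $1-\epsilon$} if $\int T(\nu,x)\,\nu(\mathrm dx)\ge1-\epsilon$ for all $\nu\in\Gamma$.

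\begin{definition}
An \emph{improvisation} consists of a probability space $(W,P)$ of seeds and a jointly measurable map $(w,x)\mapsto\varphi_w(x)$ from $W\times\Omega$ to reports, such that for every seed $w$ and word $\sigma$ the number $\varphi_w(x)(\sigma)$ depends on only finitely many coordinates of $x$. Its passing probability under $\mu$ is
\[
\Pi(\varphi,\mu)=\iint T(\varphi_w(x),x)\,\mu(\mathrm dx)\,P(\mathrm dw).
\]
For $h:\mathbb N\to\mathbb N$, the improvisation \emph{keeps the schedule $h$} if all its values lie in $\Gamma$ and, for every $w$ and $n$, the marginal $\varphi_w(x)|_{h(n)}$ depends on $x$ only through $x|_n$.
\end{definition}

An improvising Bob announces each probability at some finite time and cannot take it back. If he keeps the schedule $h$, then before seeing the outcome of period $n$ he has announced the exact joint law of the first $h(n)$ outcomes.

\begin{definition}
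Let $\Gamma$ be a convex and compact paradigm, and let $E$ be its set of extreme points, which we call \emph{ergodic} theories. The paradigm is \emph{identifiable} if there is a Borel map $x\mapsto\mu_x$ from $\Omega$ to $\Gamma$ such that $\mu(\{x:\mu_x=\mu\})=1$ for every $\mu\in E$.
\end{definition}

The set $E$ is a $G_\delta$ in $\Gamma$, and by Choquet's theorem every member of $\Gamma$ is a mixture of members of $E$. The exchangeable paradigm is identifiable by de Finetti's theorem and the law of large numbers, and $E$ is the closed set of i.i.d.\ theories. The stationary paradigm is identifiable by the ergodic theorem, and $E$ is dense (Parthasarathy (1961)). The set of theories invariant under a countable group of homeomorphisms of $\Omega$ is identifiable whenever it is nonempty (Varadarajan (1963)).

\section{Results}\label{results}

\subsection{Previous results}

Shmaya (2008) proved the impossibility theorem for tests that accept every process.

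\begin{proposition}\label{all}
If a prequential test accepts $\Delta(\Omega)$ with probability $1-\epsilon$, then for every $\delta>0$ there is a distribution $\zeta$ over $\Delta(\Omega)$ with $\Pi(\zeta,\mu)>1-\epsilon-\delta$ for all $\mu\in\Delta(\Omega)$.
\end{proposition}

For tests with a finite horizon, the minimax argument of Sandroni (2003) gives the same statement with any convex and compact paradigm in place of $\Delta(\Omega)$. Sandroni and Shmaya (2014) showed that this extension fails for an infinite horizon.

\begin{proposition}\label{committed}
Let $S=\{0,1\}$ and let $\Gamma$ be the exchangeable paradigm. There is a prequential test that accepts $\Gamma$ with probability $1$ such that, whenever $\zeta(\Gamma)=1$, one has $\Pi(\zeta,\mu)=0$ for all $\mu$ in a co-meager subset of $\Gamma$.
\end{proposition}

\subsection{New results}

Our first theorem shows that Proposition~\ref{committed} depends entirely on commitment.

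\begin{theorem}\label{main}
Let $S$ be finite and let $\Gamma$ be the exchangeable paradigm. If a prequential test accepts $\Gamma$ with probability $1-\epsilon$, then for every $\delta>0$ there is a random theory, all of whose values are pathwise exchangeable, whose distribution $\zeta$ satisfies
\[
\Pi(\zeta,\mu)>1-\epsilon-\delta\qquad\text{for every }\mu\in\Gamma.
\]
\end{theorem}

Proposition~\ref{all} does not apply here, because the test may reject correct theories that are not exchangeable. Its proof does not apply either. There Bob answers each strategy of Nature by announcing the process it induces, and a Nature who reacts to the play need not induce an exchangeable process. We derive Theorem~\ref{main} from the next result.

\begin{theorem}\label{closed}
Let $\Gamma$ be identifiable, let $T$ be a test of reports that accepts $\Gamma$ with probability $1-\epsilon$, and fix $h:\mathbb N\to\mathbb N$ and $\delta>0$.
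\begin{enumerate}
\item[(a)] If $E$ is closed, some improvisation $\varphi$ keeps the schedule $h$ and satisfies $\Pi(\varphi,\mu)>1-\epsilon-\delta$ for every $\mu\in\Gamma$.
\item[(b)] If $\epsilon=0$ and $K\subseteq E$ is nonempty and $\sigma$-compact, some improvisation $\varphi$ keeps the schedule $h$ and satisfies $\Pi(\varphi,\mu)>1-\delta$ for every mixture $\mu$ of members of $K$.
\end{enumerate}
\end{theorem}

In the opposite direction, Alice needs no schedule at all.

\begin{theorem}\label{dense}
Let $\Gamma$ be an identifiable paradigm with more than one element, in which $E$ is dense. There is a test of reports that accepts $\Gamma$ with probability $1$ such that, for every improvisation $\varphi$, one has $\Pi(\varphi,\mu)=0$ for all $\mu$ in a co-meager subset of $\Gamma$.
\end{theorem}

Let $G$ be a countably infinite group. Label the periods by the elements of $G$ in any order, so that $\Omega=\{0,1\}^G$, and let $\Gamma_G$ be the paradigm of translation-invariant theories. Recall that $G$ has \emph{Kazhdan's property (T)} if every unitary representation of $G$ with almost invariant vectors has a nonzero invariant vector. The group $\mathrm{SL}_3(\mathbb Z)$ has it, while $\mathbb Z^d$ and the free groups do not. Glasner and Weiss (1997) proved that the ergodic theories are closed in $\Gamma_G$ if $G$ has property (T), and dense otherwise. Theorems~\ref{closed} and~\ref{dense} therefore give a dichotomy.

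\begin{corollary}
If $G$ has property (T), then against every test of reports that accepts $\Gamma_G$ with probability $1-\epsilon$,
\[
\sup_\varphi\inf_{\mu\in\Gamma_G}\Pi(\varphi,\mu)\ge1-\epsilon,
\]
even if $\varphi$ must keep a prescribed schedule. Otherwise, some test of reports accepts $\Gamma_G$ with probability $1$ and fails each improvisation almost surely under co-meager many $\mu\in\Gamma_G$.
\end{corollary}

After Theorem~\ref{main}, one might guess that Proposition~\ref{all} does extend to all convex and compact paradigms once Bob is free to make any forecasts. Theorem~\ref{dense} yields a counterexample, which we construct in the appendix.

\begin{theorem}\label{prequential}
For $S=\{0,1\}$ there are a convex and compact paradigm $\Gamma$ and a prequential test that accepts $\Gamma$ with probability $1$ such that, for every distribution $\zeta$ over $\Delta(\Omega)$, one has $\Pi(\zeta,\mu)=0$ for all $\mu$ in a co-meager subset of $\Gamma$.
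\end{theorem}

\subsection{Additional comments}

\subsubsection*{Related work}
The closest predecessor of Theorem~\ref{closed} is due to Shmaya (2008, Section 5; 2011), who shows that a test that accepts all processes remains manipulable when Bob forecasts over an arbitrarily long finite horizon. The paradigm $\Delta(\Omega)$ is the case of Theorem~\ref{closed}(a) in which the ergodic theories are point masses, so that Bob observes the truth directly. The non-manipulable tests of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009b) use a theory delivered at the outset. Restricted paradigms are studied by Olszewski and Sandroni (2009a), Al-Najjar et al.\ (2010) and Pomatto (2021). We know of no earlier treatment of an expert who has to respect the paradigm only along the realized path.

\subsubsection*{Borrowed ideas}
Letting a player announce a lottery in place of its result comes from Shmaya (2011). Combining random rounding with a fixed point theorem comes from Kakade and Foster (2008). Rounding an estimate at random so that it does not depend on the sample is the method of Impagliazzo et al.\ (2022), and we round with a random radius as in Calinescu et al.\ (2005). The first of the two rejection criteria in Section~\ref{proof-dense} adapts the test of Olszewski and Sandroni (2009b).

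\subsubsection*{Scope}
Convexity matters in Theorem~\ref{closed}. In the paradigm of i.i.d.\ theories, the first forecast already commits Bob. The strategies we obtain rest on Borel determinacy and are not explicit. We do not characterize testability when $E$ is neither closed nor dense, except that Theorem~\ref{closed}(b) settles the case of $\sigma$-compact $E$ and $\epsilon=0$.

\section{Proof of Theorems~\ref{main} and~\ref{closed}}\label{proof-closed}

\subsection{Preliminaries}

\subsubsection*{Three classical theorems}
We use the following results.
\begin{itemize}
\item \emph{Martin (1975).} Suppose two players alternately choose elements of prescribed nonempty finite sets, each seeing all earlier moves. If the set of infinite plays won by the first player is Borel, then one of the players has a winning strategy.
\item \emph{Schauder--Tychonoff.} A continuous map from a nonempty convex and compact subset of a locally convex space to itself has a fixed point.
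\item \emph{Fan (1953).} Let $f$ range over a convex set and $\lambda$ over a convex and compact set. If $H(f,\lambda)$ is convex in $f$, and concave and continuous in $\lambda$, then $\inf_f\max_\lambda H=\max_\lambda\inf_fH$.
\end{itemize}
We also use that the integral of a bounded Borel function is jointly Borel in the measure and in the remaining variables (Kechris (1995), Theorem 17.25).

\subsubsection*{Rounding a measure}
The first lemma describes a measure by a sequence of digits. Finitely many digits fix a marginal exactly, and the description can be chosen at random in a way that is continuous in the measure being described.

\begin{lemma}\label{rounding}
Let $X$ be a countable product of nonempty finite sets, let $\mathcal C\subseteq\Delta(X)$ be nonempty, convex and compact, and let $0<\eta<1$. There are a product $Y=\prod_{k\ge0}Y_k$ of nonempty finite sets, a map $y\mapsto\nu_y$ from $Y$ to $\mathcal C$, and a continuous map $\nu\mapsto R_\nu$ from $\mathcal C$ to $\Delta(Y)$ such that:
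\begin{enumerate}
\item[(i)] $\nu_y|_n$ depends only on $y|_n$;
\item[(ii)] for every $\nu\in\mathcal C$, the inequality of measures $\nu_y\ge(1-\eta)\nu$ holds for $R_\nu$-almost every $y$;
\item[(iii)] a cylinder that has positive probability under some member of $\mathcal C$ has positive probability under every $\nu_y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi_1,\pi_2,\dots$ be dense in $\mathcal C$, let $\rho=\sum_j2^{-j}\pi_j\in\mathcal C$, and let $V$ be the linear span of the differences $\pi_i-\pi_j$. If $v\in V$ and $|t|$ is small, then $\rho+tv$ is a countable convex combination of the $\pi_j$, so it lies in $\mathcal C$. By convexity, each finite-dimensional subspace of $V$ has a neighborhood of $0$ on which $\rho+v\in\mathcal C$.

For $k\ge1$ the space $V_k=\{v|_k:v\in V\}$ is finite-dimensional, hence closed. So it contains $(\nu-\nu')|_k$ for all $\nu,\nu'\in\mathcal C$. Fix a linear map $J_k:V_k\to V$ with $(J_ku)|_k=u$ for all $u\in V_k$. Since $\nu\mapsto\nu|_k$ is uniformly continuous, we can choose $r_0,r_1,\ldots>0$ such that, for every $k\ge1$, we have $r_k\le r_{k-1}/2$ and
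\begin{equation}\label{slack}
\rho-2^{k+1}\,\frac{1-\eta}{\eta}\,J_k\bigl((\nu-\nu')|_k\bigr)\in\mathcal C
\qquad\text{whenever }\nu,\nu'\in\mathcal C,\ d(\nu,\nu')\le2r_{k-1}.
\end{equation}
Let $Y_k\subseteq\mathcal C$ be a finite set such that the open balls of radius $r_k$ around its points cover $\mathcal C$.

Given $y\in Y$, put $\gamma_0=y_0$. For $k\ge1$ put $\gamma_k=y_k$ if $d(y_k,\gamma_{k-1})\le2r_{k-1}$, and $\gamma_k=\gamma_{k-1}$ otherwise. This sequence converges to some $\gamma\in\mathcal C$. Let $\rho_0=\rho$, and for $k\ge1$ let $\rho_k\in\mathcal C$ be the measure in~\eqref{slack} for $(\nu,\nu')=(\gamma_k,\gamma_{k-1})$. Define
\[
\nu_y=(1-\eta)\gamma+\eta\sum_{k\ge0}2^{-k-1}\rho_k\ \in\mathcal C.
\]
Then $\nu_y\ge\eta\rho/2$, which gives (iii). On every cylinder,
\[
\nu_y=\eta\rho+(1-\eta)\gamma_0+(1-\eta)\sum_{k\ge1}\Bigl[\gamma_k-\gamma_{k-1}-J_k\bigl((\gamma_k-\gamma_{k-1})|_k\bigr)\Bigr].
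\]
The $k$-th bracket has zero marginal on the first $k$ coordinates. So only the brackets with $k<n$ affect $\nu_y|_n$, which gives (i).

Under $R_\nu$, let the coordinates be independent, with $y_k\in Y_k$ drawn with probability proportional to $\max\{0,r_k-d(y_k,\nu)\}$. This measure is continuous in $\nu$. Almost surely $d(y_k,\nu)<r_k$ for all $k$. In that case $\gamma_k=y_k$ for all $k$ and $\gamma=\nu$, which gives (ii).
\end{proof}

\subsubsection*{Uniform estimation}

\begin{lemma}\label{estimation}
Let $\Gamma$ be identifiable, let $K\subseteq E$ be nonempty and compact, and let $\kappa>0$. There is a map $f:\Omega\to\Gamma$, depending on finitely many coordinates, such that $\int d(f(x),\mu)\,\mu(\mathrm dx)<\kappa$ for every $\mu\in K$.
\end{lemma}

\begin{proof}
The maps $f:\Omega\to\Gamma$ that depend on finitely many coordinates form a convex set. For such $f$ and $\lambda\in\Delta(K)$ let
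\[
H(f,\lambda)=\iint d(f(x),\mu)\,\mu(\mathrm dx)\,\lambda(\mathrm d\mu).
\]
This is convex in $f$. It is affine and continuous in $\lambda$, because the inner integral is a finite sum of continuous functions of $\mu$. Fix $\lambda$ and let $\nu=\int\mu\,\lambda(\mathrm d\mu)$. Identifiability gives $H(f,\lambda)=\int d(f(x),\mu_x)\,\nu(\mathrm dx)$. Approximating $x\mapsto\mu_x$ uniformly by a Borel map with finitely many values, and its level sets in $\nu$-measure by clopen sets, we get $\inf_fH(f,\lambda)=0$. By Fan's theorem, $\inf_f\max_\lambda H(f,\lambda)=0$.
\end{proof}

\subsection{Proof}

We treat both parts of Theorem~\ref{closed} together. Fix $0<\eta<\min\{1,\delta/2\}$. In case (a) let $K_k=E$ for all $k\ge0$. In case (b) let $K_0\subseteq K_1\subseteq\cdots$ be nonempty compact sets with union $K$.

For $k\ge0$ let $\Lambda_k\subseteq\Gamma$ be a finite ordered set that has a point within $2^{-k}$ of every member of $\Gamma$, and let $\Lambda=\prod_k\Lambda_k$. By Lemma~\ref{estimation} there are times $0<n_0<n_1<\cdots$ and maps $f_k:\Omega\to\Gamma$, with $f_k(x)$ depending only on $x|_{n_k}$, such that
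\begin{equation}\label{accuracy}
\int d(f_k(x),\mu)\,\mu(\mathrm dx)\le\frac{\eta\,4^{-k}}{2|\Lambda_k|}\qquad\text{for every }\mu\in K_k.
\end{equation}
Choose integers $0<\ell_0<\ell_1<\cdots$ with $\ell_k\ge h(n)$ for all $n<n_k$.

For $a\in\Lambda$ and $t\ge0$, let $L_t(a)=a_j$ for the first $j\ge t$ such that $d(a_j,a_{j+1})>3\cdot2^{-j}$, and let $L_t(a)=\lim_ja_j$ if there is no such $j$. The map $L_t:\Lambda\to\Gamma$ is continuous. Indeed, if $a$ and $a'$ agree up to and including coordinate $k\ge t$, then $L_t(a)$ and $L_t(a')$ are either equal or both within $6\cdot2^{-k}$ of $a_k$.

Apply Lemma~\ref{rounding} to $\Gamma$, obtaining $Y$, $\nu_y$ and $R_\nu$. Apply it a second time, to $\Delta(Y)$. This gives a product $Z$, measures $\beta_z\in\Delta(Y)$ for $z\in Z$, and a continuous map $\beta\mapsto R'_\beta$ from $\Delta(Y)$ to $\Delta(Z)$. Thus $y$ describes a theory and $z$ describes a lottery over theories. Put $Q_\nu=R'_{R_\nu}$. The map $\nu\mapsto Q_\nu$ is continuous, and
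\begin{equation}\label{second}
\beta_z\ge(1-\eta)R_\nu\qquad\text{for $Q_\nu$-almost every }z.
\end{equation}

Let $B_y=\{x:T(\nu_y,x)=0\}$, so that $\nu_y(B_y)\le\epsilon$. For $\mu\in\Gamma$ define the Borel functions
\[
g(y,\mu)=\begin{cases}1-\mu(B_y)&\text{in case (a),}\\ \mathbf 1\{\mu(B_y)=0\}&\text{in case (b),}\end{cases}
\qquad\quad U(z,\mu)=\int g(y,\mu)\,\beta_z(\mathrm dy).
\]
Consider the following game of perfect information. At stage $k=0,1,\dots$, Bob extends the sequence $z$ to length $\ell_k$, and then Nature chooses $a_k\in\Lambda_k$. Bob wins the play $(z,a)\in Z\times\Lambda$ if
\begin{equation}\label{win}
U(z,L_t(a))\ge1-\epsilon-\eta
\end{equation}
holds for $t=0$ in case (a), and for all $t\ge0$ in case (b).

\begin{lemma}\label{game}
Bob has a winning strategy.
\end{lemma}

\begin{proof}
The winning set is Borel, so by Martin's theorem it suffices to show that no strategy of Nature is winning. Fix a strategy of Nature, and let $\tau(z)\in\Lambda$ be her sequence of moves when Bob plays $z$. The map $\tau$ is continuous. In case (a) put $\alpha_0=1$ and $\alpha_t=0$ for $t>0$. In case (b) put $\alpha_t=2^{-t-1}$. The map
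\[
\nu\longmapsto\sum_t\alpha_t\int L_t(\tau(z))\,Q_\nu(\mathrm dz)
\]
sends $\Gamma$ to itself, since $\Gamma$ is convex and compact. It is continuous, since $\nu\mapsto Q_\nu$ and each $L_t\circ\tau$ are continuous. Let $\nu$ be a fixed point. By Lemma~\ref{rounding}(ii), for $R_\nu$-almost every $y$,
\begin{equation}\label{truth}
\sum_t\alpha_t\int L_t(\tau(z))(B_y)\,Q_\nu(\mathrm dz)=\nu(B_y)\le\frac{\nu_y(B_y)}{1-\eta}\le\frac{\epsilon}{1-\eta}.
\end{equation}

In case (a), it follows from~\eqref{second}, \eqref{truth} and Fubini's theorem that
\[
\int U\bigl(z,L_0(\tau(z))\bigr)\,Q_\nu(\mathrm dz)
\ge(1-\eta)\iint g\bigl(y,L_0(\tau(z))\bigr)\,R_\nu(\mathrm dy)\,Q_\nu(\mathrm dz)\ge1-\eta-\epsilon.
\]
So Bob wins the play $(z,\tau(z))$ for some $z$.

In case (b), the right side of~\eqref{truth} is $0$ and every $\alpha_t$ is positive. By Fubini's theorem, $Q_\nu$-almost every $z$ satisfies $g(y,L_t(\tau(z)))=1$ for all $t$ and $R_\nu$-almost every $y$. Take such a $z$ that also satisfies~\eqref{second}. Then $U(z,L_t(\tau(z)))\ge1-\eta$ for all $t$, and Bob wins the play $(z,\tau(z))$.
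\end{proof}

\begin{proof}[Proof of Theorem~\ref{closed}]
Let $b(a)\in Z$ be the sequence produced by Bob's winning strategy when Nature plays $a$. Then $b(a)|_{\ell_k}$ depends only on $a_0,\dots,a_{k-1}$.

\emph{The improvisation.} The seed is $w=(\theta,u)$, where $\theta_0,\theta_1,\dots,u_0,u_1,\dots$ are independent, $\theta_k$ is uniform on $[2^{-k},2^{1-k}]$, and $u_k$ is uniform on $(0,1)$. For $\mu\in\Gamma$ let $[\mu]_k$ be the first point of $\Lambda_k$ at distance at most $\theta_k$ from $\mu$. For $z\in Z$ construct $y(z,u)\in Y$ one coordinate at a time, taking its $k$-th coordinate to be the $u_k$-quantile of the conditional distribution under $\beta_z$ given the earlier ones, for a fixed order on $Y_k$. Then $y(z,u)$ has law $\beta_z$. By Lemma~\ref{rounding}(i), $y(z,u)|_n$ depends only on $u$ and $z|_n$. Define
\[
\hat a=\bigl([f_k(x)]_k\bigr)_{k\ge0}\qquad\text{and}\qquad\varphi_w(x)=\nu_{y(b(\hat a),u)}.
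\]

\emph{The schedule.} Fix $w$ and $n$, and let $k$ be the least index with $n<n_k$. Then $x|_n$ determines $\hat a_0,\dots,\hat a_{k-1}$. These determine $b(\hat a)|_{\ell_k}$, hence $y(b(\hat a),u)|_{\ell_k}$, hence $\varphi_w(x)|_{\ell_k}$. Since $\ell_k\ge h(n)$, and $\ell_k\to\infty$ as $n\to\infty$, the map $\varphi$ is an improvisation that keeps the schedule $h$.

\emph{The rounded estimates.} The function $\Pi(\varphi,\cdot)$ commutes with mixtures, so we may assume that the data follow some $\mu\in\bigcup_kK_k$. Let $a^*=([\mu]_k)_{k\ge0}$. This sequence depends on $\theta$ but not on $x$ or $u$. Since $d(a^*_k,\mu)\le2^{1-k}$, we have $L_t(a^*)=\mu$ for all $t$.

If $[\mu']_k\ne[\mu]_k$, then $\theta_k$ lies between $d(\pi,\mu')$ and $d(\pi,\mu)$ for some $\pi\in\Lambda_k$. For fixed $\mu'$ this has probability at most $2^k|\Lambda_k|\,d(\mu',\mu)$. By~\eqref{accuracy},
\begin{equation}\label{agree}
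P\otimes\mu\,(\hat a_k\ne a^*_k)\le\eta\,2^{-k-1}\qquad\text{whenever }\mu\in K_k.
\end{equation}

\emph{Case (a).} By~\eqref{agree}, $\hat a=a^*$ with probability at least $1-\eta$. Given $\theta$, the sequence $y(b(a^*),u)$ has law $\beta_{b(a^*)}$ and is independent of $x$. So the theory it describes passes with conditional probability $U(b(a^*),\mu)$, which is at least $1-\epsilon-\eta$ by~\eqref{win}. Hence $\Pi(\varphi,\mu)\ge1-\epsilon-2\eta>1-\epsilon-\delta$.

\emph{Case (b).} By~\eqref{agree} and the Borel--Cantelli lemma, almost every $\theta$ has the property that, for $\mu$-almost every $x$, the sequence $\hat a$ differs from $a^*$ in finitely many places. Fix such a $\theta$, and let $a$ be one of the countably many elements of $\Lambda$ that differ from $a^*$ in finitely many places. Then $L_t(a)=\mu$ for large $t$, so $U(b(a),\mu)\ge1-\eta$. In other words, with probability at least $1-\eta$ over $u$, the theory $\nu_{y(b(a),u)}$ passes for $\mu$-almost every $x$. The event $\{\hat a=a\}$ does not depend on $u$. So the conditional probability that $\hat a=a$ and Bob passes is at least $(1-\eta)\,\mu(\{x:\hat a=a\})$. Summing over $a$ and integrating over $\theta$ gives $\Pi(\varphi,\mu)\ge1-\eta>1-\delta$.
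\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Theorem~\ref{closed}(a) to the exchangeable paradigm, the test $T(\nu,x)=\mathbf 1\{x\in A_\nu\}$, and the schedule $h(n)=n+1$. By Lemma~\ref{rounding}(iii), every value of the improvisation constructed above gives positive probability to every cylinder. The forecast of $\varphi_w(x)$ over $x$ at period $n$ is therefore defined and has positive entries. It is computed from $\varphi_w(x)|_{n+1}$ and $x|_n$, so it depends only on $w$ and $x|_n$.

Let $\nu^w$ be the theory that has these forecasts as its conditional probabilities. It is measurable in $w$. Over each realization $x$, it makes the same forecasts as the exchangeable theory $\varphi_w(x)$. Thus $\nu^w$ is pathwise exchangeable and, since the test is prequential, $x\in A_{\nu^w}$ if and only if $x\in A_{\varphi_w(x)}$. The distribution $\zeta$ of $\nu^w$ therefore satisfies $\Pi(\zeta,\mu)=\Pi(\varphi,\mu)>1-\epsilon-\delta$ for all $\mu\in\Gamma$.
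\end{proof}

\section{Proof of Theorem~\ref{dense}}\label{proof-dense}

\subsection{The test}

Choose $\pi_1,\pi_2,\ldots\in E$ such that every tail of this sequence is dense in $\Gamma$. By inner regularity there are compact sets $C_k\subseteq\{x:\mu_x=\pi_k\}$ with $\pi_k(C_k)>1-2^{-k}$. Let
\[
M_k(x)=\min\{n:N(x|_n)\cap C_k=\emptyset\}\in\{1,2,\dots,\infty\}
\]
be the time at which the data are seen to leave $C_k$. It is finite exactly when $x\notin C_k$. Hence
\begin{equation}\label{exit}
\pi_k(M_k<\infty)<2^{-k},\qquad\text{and}\qquad\mu(M_k<\infty)=1\ \text{ for every }\mu\in E\setminus\{\pi_k\}.
\end{equation}

For a report $r$, let $F_k(r,n)$ be the sum of $r(\sigma)$ over the words $\sigma$ of length $n$ with $N(\sigma)\cap C_k=\emptyset$. For a theory, $F_k(\nu,n)=\nu(M_k\le n)$. Call $n\ge1$ a \emph{$k$-mark} of $r$ if
\[
\lfloor2^kF_k(r,n)\rfloor>\lfloor2^kF_k(r,n-1)\rfloor.
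\]
A theory has at most $2^k$ such marks. Let $D_k(r,x)$ be the first $k$-mark of $r$ that is at least $M_k(x)$, and $\infty$ if there is none. The pair $(r,x)$ \emph{raises flag $k$} if one of the following holds:
\begin{enumerate}
\item[(F1)] $M_k(x)<\infty$ and $D_k(r,x)=\infty$;
\item[(F2)] $D_k(r,x)<\infty$ and $\mu_x\bigl(\{x':M_k(x)\le M_k(x')\le D_k(r,x)\}\bigr)\le4^{-k}$.
\end{enumerate}
In (F1) the data leave $C_k$ after the last mark. In (F2) they leave it suspiciously close to a mark, where closeness is measured by the ergodic theory that the data identify. For $\nu\in\Gamma$, let $T(\nu,x)=1$ if and only if $(\nu,x)$ raises only finitely many flags. This function is Borel.

\subsection{Proof}

\begin{lemma}\label{size}
For every $\nu\in\Gamma$ and $k\ge1$, the set of $x$ such that $(\nu,x)$ raises flag $k$ has $\nu$-probability at most $2^{1-k}$.
\end{lemma}

\begin{proof}
Let $n^*$ be the last $k$-mark of $\nu$, or $0$ if there is none. The integer $\lfloor2^k\nu(M_k\le n)\rfloor$ is constant for $n\ge n^*$. So (F1) has probability $\nu(n^*<M_k<\infty)\le2^{-k}$.

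Now fix $\mu\in E$ and a $k$-mark $n$ of $\nu$. The set $I$ of integers $1\le j\le n$ with $\mu(j\le M_k\le n)\le4^{-k}$ is either empty or an interval that ends at $n$. Considering its least element shows that $\mu(M_k\in I)\le4^{-k}$. Since $\mu_x=\mu$ almost surely, the event that (F2) holds with $D_k(\nu,x)=n$ has $\mu$-probability at most $4^{-k}$. Summing over the marks, (F2) has $\mu$-probability at most $2^{-k}$. The same bound holds under $\nu$, which is a mixture of members of $E$.
\end{proof}

\begin{lemma}\label{power}
For every improvisation $\varphi$ and every $k\ge1$ there is a nonempty open set $O_k\subseteq\Gamma$, contained in the ball of radius $1/k$ around $\pi_k$, such that
\[
P\otimes\mu\,\bigl(\{(w,x):(\varphi_w(x),x)\text{ raises flag }k\}\bigr)>1-3\cdot2^{-k}\qquad\text{for every }\mu\in O_k\cap E.
\]
\end{lemma}

\begin{proof}
Write $\eta=2^{-k}$, $m=2\cdot4^k$, $\pi=\pi_k$, $M=M_k(x)$, $D=D_k(\varphi_w(x),x)$ and $P_\mu=P\otimes\mu$. Let
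\[
q(\mu)=P_\mu(D<\infty),\qquad q^*=\inf_O\,\sup_{\mu\in O}q(\mu),
\]
where $O$ ranges over the neighborhoods of $\pi$ in $\Gamma$. Fix an open ball $O$ around $\pi$, of radius at most $1/k$, on which $q<q^*+\eta$. This ball is convex.

Choose $n_0$ with $\pi(n_0<M<\infty)<1/m$. We now choose $\mu_i\in O$ and $n_i>n_{i-1}$ for $i=1,\dots,m$ in turn. The conditions
\begin{equation}\label{early}
\mu(M\le n_{i-1})<\eta,\qquad\mu(n_0<M\le n_{i-1})<1/m
\end{equation}
concern clopen sets, and $\pi$ satisfies them by~\eqref{exit} and the choice of $n_0$. So they hold on a neighborhood of $\pi$, and there is $\mu_i\in O$ that satisfies them and has $q(\mu_i)>q^*-\eta$. Then take $n_i>n_{i-1}$ so large that
\begin{equation}\label{late}
P_{\mu_i}(D\le n_i)>q^*-\eta,\qquad\mu_i(n_i<M<\infty)<1/m.
\end{equation}

Let $I_i=\{n_{i-1}+1,\dots,n_i\}$, and let $H$ be the event that $M$ and $D$ lie in the same one of $I_1,\dots,I_m$. Since $M\le D$, the first inequalities in~\eqref{early} and~\eqref{late} give $P_{\mu_i}(H)>q^*-2\eta$. The second inequalities give $\mu_j(M\in I_i)<1/m$ for $j\ne i$. Therefore the average $\mu=(\mu_1+\dots+\mu_m)/m$, which lies in $O$, satisfies
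\begin{equation}\label{spread}
P_\mu(H)>q^*-2\eta,\qquad\mu(M\in I_i)<2/m=4^{-k}\quad\text{for }i=1,\dots,m.
\end{equation}
For each seed, the section of $H$ is clopen, because it is determined by $x|_{n_m}$ and finitely many entries of the report. By dominated convergence, $P_\mu(H)$ is continuous in $\mu$. So the set of $\mu\in O$ that satisfy~\eqref{spread} is open and nonempty. Let $O_k$ be this set with $\pi$ removed. It is still nonempty, because a convex set with more than one element has no isolated points.

Let $\mu\in O_k\cap E$. By~\eqref{exit}, $M<\infty$ almost surely, so (F1) has probability $1-q(\mu)>1-q^*-\eta$. Also $\mu_x=\mu$ almost surely, so by~\eqref{spread} condition (F2) holds almost surely on $H$, and has probability greater than $q^*-2\eta$. The two conditions exclude each other, so their probabilities add up to more than $1-3\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{dense}]
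By Lemma~\ref{size} and the Borel--Cantelli lemma, $T$ accepts $\Gamma$ with probability $1$. Given an improvisation $\varphi$, take the sets $O_k$ from Lemma~\ref{power}. Each union $\bigcup_{k\ge j}O_k$ is open, and it is dense because every tail of $(\pi_k)$ is dense. Since $E$ is a dense $G_\delta$, the set
\[
E\cap\bigcap_{j}\bigcup_{k\ge j}O_k
\]
is co-meager. For $\mu$ in this set, flag $k$ has probability greater than $1-3\cdot2^{-k}$ for infinitely many $k$. So for every $j$, almost surely some flag $k\ge j$ is raised. Hence $\Pi(\varphi,\mu)=0$.
\end{proof}

\section{Testing and estimation}

Sandroni and Shmaya (2014) point out that in the exchangeable paradigm an uninformed expert can learn to forecast, and yet can be screened out. Without commitment, learning and manipulation are more closely linked. The proof of Theorem~\ref{closed}(a) uses identifiability and the closedness of $E$ only to obtain the estimates~\eqref{accuracy}. So in any convex and compact paradigm whose extreme points can be estimated at a uniform rate, however slow, Bob can manipulate every test.

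Estimation without a uniform rate is not enough. In the stationary paradigm, the empirical frequencies converge to $\mu_x$, and the report $\mu_x$ almost surely passes any test that accepts the paradigm with probability $1$. By Theorem~\ref{dense}, Bob cannot turn these converging estimates into final announcements. Still, the ergodic Markov chains of all finite orders form a $\sigma$-compact set. By Theorem~\ref{closed}(b), for each such test he has a single improvisation that is likely to pass under all of them.

\appendix
\section{Proof of Theorem~\ref{prequential}}

Let $\Gamma_0$ be the stationary paradigm on $\Omega=\{0,1\}^{\mathbb N}$, and let $T$ be the test of reports that Theorem~\ref{dense} provides for it. The data will be noisy answers to questions about a hidden stationary sequence $z$.

List the nonempty binary words $\sigma_0,\sigma_1,\dots$ in order of nondecreasing length. Let $e_0,e_1,\dots$ be independent bits, with $e_n=1$ having probability $c_n=2^{-n-2}$. Define the realization $x=(s_0,s_1,\dots)$ by
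\begin{equation}\label{answers}
s_n=\mathbf 1\{z\in N(\sigma_n)\}+e_n\pmod2.
\end{equation}
For $\nu\in\Gamma_0$, let $\tilde\nu$ be the law of $x$ when $z$ has law $\nu$ and is independent of $e$. Put $\Gamma=\{\tilde\nu:\nu\in\Gamma_0\}$.

Given $x$, at most one $z$ satisfies $s_n=\mathbf 1\{z\in N(\sigma_n)\}$ for all large $n$. Call it $\hat z(x)$, and let $\hat z(x)$ be the zero sequence if there is none. The map $\hat z$ is Borel, and $\hat z(x)=z$ almost surely because $\sum_nc_n<\infty$. So $\nu\mapsto\tilde\nu$ is one-to-one. It is also affine and continuous. Hence it is a homeomorphism onto $\Gamma$, which is convex and compact.

Next we recover $\nu$ from the forecasts. The conditional probability of $x|_n$ given $z$ is positive. It is constant over $z\in N(\sigma_n)$, because none of $\sigma_0,\dots,\sigma_{n-1}$ is longer than $\sigma_n$. Denote this constant, which is a function of $x|_n$, by $\ell_n$. If $p=(p_0,p_1,\dots)$ are the forecasts of $\tilde\nu$ over $x$, then $m_n=\prod_{i<n}p_i[s_i]$ equals $\tilde\nu(N(x|_n))$. Conditioning on $z$ gives
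\[
m_n\,p_n[1]=c_nm_n+(1-2c_n)\,\ell_n\,\nu(N(\sigma_n)).
\]
For an arbitrary sequence of forecasts $p$, define a report $r(p,x)$ that has value $1$ at the empty word and
\[
r(p,x)(\sigma_n)=\frac{(p_n[1]-c_n)\prod_{i<n}p_i[s_i]}{(1-2c_n)\,\ell_n}.
\]
Our prequential test returns $T(r(p,x),\hat z(x))$. If the forecasts are those of $\tilde\nu$, then $r(p,x)=\nu$. Since $\hat z(x)$ has law $\nu$ under $\tilde\nu$, the test accepts $\Gamma$ with probability $1$.

Finally, let $\zeta$ be any distribution over $\Delta(\Omega)$. Take as seed a theory $\psi$ drawn from $\zeta$ together with an independent noise sequence $e$. Put $\varphi_{(\psi,e)}(z)=r(p,x)$, where $x$ is given by~\eqref{answers} and $p$ are the forecasts of $\psi$ over $x$, with undefined forecasts replaced by $(1/2,1/2)$. For a fixed seed, the entry of this report at $\sigma_n$ depends only on $x|_n$, hence on finitely many coordinates of $z$. So $\varphi$ is an improvisation. Since $\hat z(x)=z$ almost surely, $\Pi(\zeta,\tilde\mu)\le\Pi(\varphi,\mu)$ for every $\mu\in\Gamma_0$. By Theorem~\ref{dense}, the right side vanishes on a co-meager subset of $\Gamma_0$, whose image is co-meager in $\Gamma$.\qed

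\end{document}
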